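\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Order-Optimal Privacy--Delay Tradeoffs for Timing Side Channels in Two-user Schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users send unit jobs to a slotted server, and either may try to infer the other's arrivals from his own service times. We determine, up to constant factors, how much information must leak for a given delay.

For a Bernoulli user of fixed rate, the least leakage rate among schedulers that add at most $D$ slots to each user's first-come-first-serve (FCFS) delay is $\Theta(1/D^2)$. The known guarantee, for accumulate-and-serve, has order $(\log D)/D$. The optimal order is attained by a deterministic scheduler that does not know the rates, meets the delay bound for every job, and withstands adaptive attacks. The converse covers randomized schedulers and constrains only mean delays.

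When both users have known Bernoulli rates and delay is constrained only under that traffic, we find exactly the least mean backlog that permits zero leakage rate. It is attained by time division and is twice the FCFS backlog, to within one job. For rates bounded away from zero, spare capacity $\epsilon$, and an excess backlog $\Delta$ that is below this threshold by a margin of order $1/\epsilon$, the least leakage is $\Theta(\epsilon/(1+\Delta))$. Finally, we give a deterministic work-conserving scheduler that leaks only an $O(\lambda)$ fraction of the entropy of a Bernoulli user of small rate $\lambda$, contrary to an earlier lower bound of one half.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} shared server couples the waiting times of its users. A client of a router or a cloud host can therefore monitor a neighbor simply by timing his own jobs. The scheduler can weaken this timing side channel by holding jobs back, so the basic design question is how much privacy a given amount of delay can buy.

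Gong, Kiyavash and Venkitasubramaniam~\cite{gkv} gave the question an information theoretic form. They showed that first-come-first-serve (FCFS) exposes the job counts of a Bernoulli user at every resolution at which the attacker is able to probe. As a remedy they proposed accumulate-and-serve, which processes jobs in periodic batches. With an added delay of order $D$, their analysis bounds the leakage by order $(\log D)/D$ per slot. Their work leaves open whether another scheduler does better, how much delay is needed to stop the leakage altogether, and what is possible with no added delay.

We show that the right order is $1/D^2$. Over $D$ slots, the number of arrivals differs from its mean by about $\sqrt D$, while a delay budget of $D$ can absorb an error of order $D$. A scheduler can thus serve each user according to a prediction, and needs to correct the prediction only about once in $D^2$ slots. Conversely, an attacker who leaves spare capacity of order $1/D$ makes the backlog fluctuate by more than the scheduler can conceal, and he observes a fresh fluctuation about once in $D^2$ slots.

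\subsection{Related Work}

Kadloor, Kiyavash and Venkitasubramaniam~\cite{kkv} analyzed accumulate-and-serve under an estimation error metric. They also introduced a version of time division multiple access (TDMA) that learns the users' rates, an idea that we reuse. Under the same metric, and with arbitrarily small probe jobs, Kadloor and Kiyavash~\cite{kk} showed that work-conserving schedulers give little privacy. The closest converse in the present model is that of Gong and Kiyavash~\cite{gk}, which concerns deterministic work-conserving schedulers. We return to it in Section~\ref{sec:wc}. Designs with complete isolation appear in~\cite{flk,bka}, and covert communication through FCFS is studied in~\cite{ghassami}. We know of no earlier converse that quantifies the leakage of all schedulers that may idle and randomize.

For a single flow whose output is observed directly, Giles and Hajek~\cite{gh} studied jammers that delay packets. Li, Khisti and Mahajan~\cite{lkm} found a single-letter formula for the leakage of an i.i.d.\ load masked by a battery of size $B$. For a uniform load they obtained a lower bound of order $1/B^2$ and an upper bound of order $1/B$. In a scheduler, the attacker sees only his own departures, the buffer is unbounded, and both parties need protection.

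Releasing events on a predicted schedule, so that only mispredictions leak, is the idea of predictive mitigation~\cite{azm}. The order $1/b^2$ for describing a Brownian path to uniform accuracy $b$ is known in noncausal coding~\cite{ds}. Our causal description uses Kolmogorov's dyadic chaining. The TDMA schedules below are Hajek's regular sequences~\cite{hajek}, and their optimality proof treats privacy as an approximate no-signaling condition in the sense of~\cite{pr}.

This paper proves the following, for two users and unit jobs.
\begin{itemize}
\item For a Bernoulli user of fixed rate, the least leakage among schedulers that add at most $D$ to each user's FCFS delay is $\Theta((1+D)^{-2})$ (Theorems~\ref{th:conv} and~\ref{th:track}). The upper bound also holds for traffic driven by a finite irreducible Markov chain.
\item For two Bernoulli users of known rates, with delay constrained only under that traffic, zero leakage rate is possible exactly when the allowed mean backlog is at least that of an optimized TDMA schedule. If the rates are bounded away from zero, the spare capacity is $\epsilon$, and the excess backlog $\Delta$ is below the threshold by a margin of order $1/\epsilon$, the least leakage is $\Theta(\epsilon/(1+\Delta))$ (Theorem~\ref{th:known}).
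\item For Bernoulli users of rate $\lambda\to0$, the best work-conserving scheduler, judged by its less protected user, leaks $\Theta(\lambda^2\log(1/\lambda))$ (Theorem~\ref{th:wc}).
\end{itemize}

Section~\ref{sec:model} gives the model. Section~\ref{sec:conv} proves the converse for excess delay $D$, and Section~\ref{sec:track} gives the matching scheduler. Known rates are treated in Section~\ref{sec:known} and light traffic in Section~\ref{sec:wc}. Section~\ref{sec:con} concludes.

\section{Problem Formulation}
\label{sec:model}

Logarithms are natural, $h$ is the binary entropy function, and $\mathbf a^n$ stands for $(a(1),\dots,a(n))$.

\subsection{System Model}

In slot $t\ge1$, user $i\in\{1,2\}$ issues $a_i(t)\in\{0,1\}$ jobs. Let $A_i(t)$ be his total through slot $t$, with $A_i(t)=0$ for $t\le0$. After seeing the arrivals of the slot, the scheduler serves at most one job. It may use the entire past and private randomness, and it may idle. Each user's jobs leave in their order of arrival. If $d_i(t)$ indicates a departure of user $i$, his backlog is
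\[
Q_i(t)=Q_i(t-1)+a_i(t)-d_i(t)\ge0,\qquad Q_i(0)=0.
\]
Put $Q=Q_1+Q_2$. All work-conserving schedulers have the same total backlog,
\begin{equation}
W(t)=\big(W(t-1)+a_1(t)+a_2(t)-1\big)^+,\qquad W(0)=0.
\label{eq:W}
\end{equation}
The \emph{excess backlog} of a scheduler is $U=Q-W\ge0$. The \emph{net input} of an interval is its number of arrivals minus its length. A bar denotes a long-run mean, as in $\bar Q_i=\limsup_n n^{-1}\sum_{t\le n}\E Q_i(t)$. Following Little's law, the \emph{mean delay} of a user of rate $\lambda_i$ is $\bar Q_i/\lambda_i$.

For independent Bernoulli users with $\lambda_1+\lambda_2<1$, we write
\[
\epsilon=1-\lambda_1-\lambda_2,\qquad w=1/\epsilon,\qquad p=\lambda_1\lambda_2,\qquad q=(1-\lambda_1)(1-\lambda_2)=p+\epsilon.
\]
Then $W$ is a birth--death chain with up and down probabilities $p$ and $q$. Its law increases stochastically to $\pi(x)=(\epsilon/q)(p/q)^x$. Since $p\le1/4$,
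\begin{equation}
\E W(t)\le\bar W=pw,\qquad \E W(t)^2\le \bar W+2\bar W^2\le w^2.
\label{eq:mom}
\end{equation}
Under FCFS, with any fixed rule for ties, a job issued in slot $t$ waits at most $W(t-1)+1$ slots. Each user's FCFS mean delay is therefore at most $\bar W+1$.

\subsection{Privacy Metric}

We state the definitions with user 2 as the attacker. The other case is symmetric. The attacker's \emph{view} is $V_2^n=(\mathbf a_2^n,\mathbf d_2^n)$, and it determines his backlog through slot $n$. An \emph{attack} chooses $a_2(t)$ from $V_2^{t-1}$ and a random seed that is independent of user 1's traffic and of the scheduler's randomness. As in~\cite{gkv}, fix a clock period $T\ge1$ and let $X_k=A_1(kT)-A_1((k-1)T)$.

\begin{definition}
The \emph{leakage} of user 1 under an attack is
\[
\limsup_{n\to\infty}\frac{I(\mathbf X^n;V_2^{nT})}{nT}.
\]
Its supremum over all attacks is $\cL_1^T$. Its value when user 2 merely sends independent Bernoulli($\lambda_2$) traffic is the \emph{passive leakage} $\ell_1^T$. We omit the superscript when $T=1$.
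\end{definition}

By data processing, $\ell_1^T\le\cL_1^T\le\cL_1$. For a Bernoulli user, the equivocation of~\cite{gkv} corresponds to $\mathcal P^T=H(X_1)-T\cL_1^T$.

\begin{remark}
\label{rem:model}
In~\cite{gkv,gk} the attacker's rate must be below $1-\lambda_1$. Our lower bounds on leakage use attacks that obey this restriction, and our upper bounds do not need it. Those papers also let the attacker wait for his outstanding jobs, which can only help him. It makes no difference if all jobs issued by slot $n$ almost surely leave by slot $n+o(n)$. Indeed, for each $\delta>0$ the added observations are then part of $V_2^{\lceil(1+\delta)n\rceil}$ with probability tending to one. Under the rate restriction, this applies to all work-conserving schedulers and to the scheduler of Section~\ref{sec:track}.
\end{remark}

\section{Information Leakage in Schedulers with Bounded Excess Delay}
\label{sec:conv}

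\subsection{Attack Strategy}

The attacker sends Bernoulli traffic that leaves spare capacity $\epsilon=\delta/(1+D)$, for a small constant $\delta$. The total backlog is then of order $w$, which is much larger than $D$. The scheduler cannot leave all of it with user 1, whose delay would be too large. So the attacker's own backlog is often of order $w$. However, after user 1 has been slightly less active than usual for $w^2$ slots, the total backlog is small, and the attacker's must be small too. The following inequality converts this difference into information.

\begin{lemma}
\label{lem:hell}
Let $Y,V$ be discrete random variables, and let $Y'$ be a copy of $Y$ that is independent of $V$. If $F(Y,V)$ and $F(Y',V)$ both have second moment at most $B^2$, then
\[
|\E F(Y,V)-\E F(Y',V)|\le 2B\sqrt{I(Y;V)}.
\]
\end{lemma}
\begin{IEEEproof}
Let $P,P'$ be the two joint laws. Write $P-P'=(\sqrt P+\sqrt{P'})(\sqrt P-\sqrt{P'})$ and apply the Cauchy--Schwarz inequality. The sum $\sum(\sqrt P-\sqrt{P'})^2$ is at most the relative entropy of $P$ from $P'$~\cite[Lemma 2.4]{tsy}, which equals $I(Y;V)$.
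\end{IEEEproof}

We apply the lemma to likelihood ratios. If $\Lambda$ is the likelihood ratio of $k$ Bernoulli($\lambda+\theta$) trials with respect to $k$ Bernoulli($\lambda$) trials, then $\Lambda$ depends only on the number of successes, $\E\Lambda=1$, and
\begin{equation}
\E\Lambda^2=\Big(1+\frac{\theta^2}{\lambda(1-\lambda)}\Big)^k\le\exp\frac{k\theta^2}{\lambda(1-\lambda)}.
\label{eq:chi}
\end{equation}

\subsection{An Upper Bound on Privacy}

\begin{theorem}
\label{th:conv}
For $0<\lambda<1$ and $T\ge1$ there are $\delta,c>0$ with the following property. Let $D\ge0$, and let the users be independent Bernoulli with rates $\lambda_1=\lambda$ and $\lambda_2=1-\lambda-\delta/(1+D)$. If each user's mean delay exceeds its FCFS value by at most $D$, then
\[
\ell_1^T\ge\frac{c}{(1+D)^2}.
\]
The scheduler may be randomized, and may know the rates and the attacker's identity.
\end{theorem}
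\begin{IEEEproof}
Put $\alpha=\lambda(1-\lambda)^2/2$, $K=16/\alpha$ and $B=\exp(K^2/(\lambda(1-\lambda)))$. Choose $\delta>0$ so that
\[
\delta\le\min\Big\{\frac{1-\lambda}2,\frac{\lambda}{2K},\frac1{KT}\Big\},\qquad \delta+B\sqrt{K\delta}\le\frac\alpha4.
\]
Since $1+D=\delta w$, the delay assumption gives $\bar Q_i\le\lambda_i(\bar W+\delta w)$, and hence $\bar U\le\delta w$. We study the statistic $g_t=\min\{Q_2(t),Kw\}$, which the attacker observes. We use the inequality $(y-a)^+\le y^2/(4a)$, valid for $a>0$.

\emph{Step 1: the statistic is large on average.} From $Q_2\ge W-Q_1$ we get $g_t\ge W(t)-W(t)^2/(4Kw)-Q_1(t)$. By~\eqref{eq:mom} and $(1-\lambda)p\ge\alpha$,
\begin{equation}
\liminf_n\frac1n\sum_{t\le n}\E g_t\ge(\alpha-1/K-\delta)w.
\label{eq:large}
\end{equation}

\emph{Step 2: it is small after a quiet window.} Let $k=T\lceil w^2/T\rceil\in[w^2,2w^2]$. For $t\ge k$, consider the window $(s,s+k]$ with $s+k=T\lfloor t/T\rfloor$. Let $Y_t$ be user 1's number of arrivals in it. Let $\Lambda_t$ be the likelihood ratio that lowers his rate in this window to $\lambda-K\epsilon$. It is a function of $Y_t$, and $\E\Lambda_t^2\le B^2$ by~\eqref{eq:chi}.

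We have $W(s+k)=\max\{W(s)+N,W^\circ\}$, where $N$ is the net input of the window and $W^\circ$ is the backlog of a queue started empty at time $s$. Under the tilted law, $W^\circ$ has mean at most $w/K$. Under the same law, $N$ is independent of $W(s)$, has mean at most $-Kw$, and has variance at most $w^2$. Thus $(W(s)+N)^+$ has tilted mean at most $2w^2/(4Kw)$. Since $W(t)\le W(s+k)+T$ and $T\le w/K$, we obtain $\E[\Lambda_tW(t)]\le3w/K$.

Now $g_t\le W(t)+\min\{U(t),Kw\}$. The Cauchy--Schwarz inequality gives $\E[\Lambda_tg_t]\le3w/K+B\sqrt{Kw\,\E U(t)}$. By concavity,
\begin{equation}
\limsup_n\frac1n\sum_{k\le t\le n}\E[\Lambda_tg_t]\le(3/K+B\sqrt{K\delta})w.
\label{eq:small}
\end{equation}

\emph{Step 3: the difference is information.} The right side of~\eqref{eq:large} exceeds that of~\eqref{eq:small} by at least $\alpha w/2$. For $k\le t\le nT$, Lemma~\ref{lem:hell} gives
\[
\E g_t-\E[\Lambda_tg_t]\le2BKw\sqrt{I(Y_t;V_2^{nT})}.
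\]
Within one residue class of $t$ modulo $k$, the $Y_t$ are independent functions of $\mathbf X^n$. Hence $\sum_tI(Y_t;V_2^{nT})\le kI(\mathbf X^n;V_2^{nT})$. Averaging over $t$ yields $k\ell_1^T\ge(\alpha/(4BK))^2$. Finally, $k\le2(1+D)^2/\delta^2$.
\end{IEEEproof}

\section{A Track-and-Serve Scheduler}
\label{sec:track}

We now match Theorem~\ref{th:conv} with a scheduler whose only parameter is $D$. It protects the following class of traffic.

\begin{definition}
An arrival process $a(t)$ with cumulative count $A(t)$ is \emph{$(\lambda,\kappa)$-regular}, where $\lambda>0$, if for all $s,n\ge0$,
\[
\E\big[(A(s+n)-A(s)-\lambda n)^4\,\big|\,\mathbf a^s\big]\le\kappa n^2.
\]
\end{definition}

Bernoulli traffic is regular with $\kappa=1$. Any traffic of positive rate that is a function of a finite irreducible Markov chain is regular for some $\kappa$. This is because, by the Poisson equation, its centered count is a martingale with bounded increments plus a bounded term.

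\subsection{A Stopping Rule with a Short Description}

Suppose that a prediction is corrected as soon as its error reaches $b$. Corrections are then about $b^2$ slots apart, but the time of each one carries order $\log b$ bits. We remove the logarithm by using stricter thresholds at rounder times.

Let $b$ be a power of two. The \emph{depth} $j(u)$ of $u\in\{1,\dots,b^2\}$ is the least $j\ge0$ for which $u$ is a multiple of $b^22^{-j}$. For a process $S$ in a normed space with $S_0=0$, define the \emph{alarm time}
\[
\tau=\min\Big\{1\le u<b^2:\ |S_u|>\frac{j(u)}{j(u)+1}\,b\Big\},
\]
with $\tau=b^2$ if the set is empty. Note that $|S_u|\le b$ for $u<\tau$. We encode $\tau$ by its depth in unary, followed by its position among the times of that depth. This prefix code uses at most $2j(\tau)+1$ bits.

\begin{lemma}
\label{lem:alarm}
Suppose that $\E|S_u-S_{u'}|^4\le\kappa(u-u')^2$ for $0\le u'<u\le b^2$. Then $\E j(\tau)\le C$ and $\E\tau\ge cb^2$, where $c,C>0$ depend only on $\kappa$.
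\end{lemma}
\begin{IEEEproof}
Let $u$ have depth $j\ge1$. Then $u'=u-b^22^{-j}$ is zero or has smaller depth. If $\tau=u$, then $|S_{u'}|\le b(j-1)/j$, and so $|S_u-S_{u'}|>b/(j(j+1))$. Markov's inequality gives $\Pr(\tau=u)\le\kappa j^4(j+1)^44^{-j}$. There are $2^{j-1}$ times of depth $j$, so
\[
\Pr(j(\tau)=j)\le\kappa j^4(j+1)^42^{-j}.
\]
This bounds $\E j(\tau)$. The second claim follows from $\tau\ge b^22^{-j(\tau)}$ and Jensen's inequality.
\end{IEEEproof}

\subsection{The Policy}

If $D<18$, use FCFS. Otherwise let $b$ be the largest power of two with $18b\le D$. The first two operations below are carried out for each user separately, using only that user's count $A$.

\emph{Track.} Divide time into epochs $[m,2m)$, $m=1,2,4,\dots$. At time $m$, set $r=\max\{1,\lfloor bA(m)/m\rfloor\}$ and start a phase. A phase that starts at $t_0$ runs until the alarm time $\tau$ of
\[
S_u=\frac br\Big(A(t_0+u)-A(t_0)-\frac{ru}b\Big).
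\]
The next phase starts at $t_0+\tau$, unless the epoch has ended by then. Within the epoch, put
\[
Z(t_0+u)=r\lfloor A(t_0)/r\rfloor+\lfloor ru/b\rfloor-r,\qquad0\le u<\tau.
\]
The estimate $Z$ is causal. Since $|S_u|\le b$ for $u<\tau$, it always satisfies
\begin{equation}
0\le A(t)-Z(t)\le3r.
\label{eq:Z}
\end{equation}

\emph{Release.} At each multiple $t$ of $b$, release the user's oldest jobs until the total number released is
\begin{equation}
R(t)=\max\{R(t-b),\,Z(t),\,A(t-8b)\},\qquad R(0)=0.
\label{eq:R}
\end{equation}
By~\eqref{eq:Z}, $R(t)\le A(t)$, so these jobs exist.

\emph{Serve.} Released jobs join a common work-conserving queue and are served in order of release. When both users release jobs in the same slot, user 1's batch goes first.

\begin{lemma}
\label{lem:delay}
For all arrival sequences, every job departs at most $D$ slots later than it would under FCFS.
\end{lemma}
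\begin{IEEEproof}
By~\eqref{eq:R}, every job is released within $G=9b-1$ slots of its arrival. Consider a job that arrives in slot $t$ and departs in slot $d$. Let $[s,d]$ be the longest interval ending at $d$ in which the server is always busy. The $d-s+1$ jobs served in it were released in slot $s$ or later, so they arrived in slot $s-G$ or later.

Those among them that FCFS places after our job belong to the other user and arrived in $[t,t+G]$. There are at most $G+1$ of these. Under FCFS our job therefore departs no earlier than slot $(s-G)+(d-s-G)-1=d-2G-1$, and $2G+1\le D$.
\end{IEEEproof}

\subsection{A Lower Bound on Privacy}

\begin{theorem}
\label{th:track}
Under track-and-serve with parameter $D\ge0$, if the traffic of user $i\in\{1,2\}$ is $(\lambda,\kappa)$-regular, then
\[
\cL_i\le\frac{C}{(1+D)^2},
\]
where $C$ depends only on $\lambda$ and $\kappa$.
\end{theorem}
\begin{IEEEproof}
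Constants in this proof depend only on $\lambda$ and $\kappa$. Since $\cL_i\le\log2$, we may assume that $D\ge18$ and $b\ge4/\lambda$. Let $Z$ and $R$ be the processes of user $i$. By induction on time, the attacker's view is a function of his seed and of $R$. The information that he gains in $n$ slots is therefore at most
\begin{equation}
H(\mathbf Z^n)+\sum_{t\le n,\ b\mid t}H\big(R(t)\,\big|\,R(t-b),Z(t)\big).
\label{eq:two}
\end{equation}

Call the epoch starting at $m$ \emph{good} if $|A(m)/m-\lambda|\le1/b$. This has probability tending to one as $m\to\infty$. In a good epoch $|r-\lambda b|\le2$, so $\lambda b/2\le r\le3\lambda b/2$. Given the past at the start of a phase, an increment of $S$ over $u\le b^2$ slots then has fourth moment at most
\[
8(2/\lambda)^4\big(\kappa u^2+(2u/b)^4\big)\le8(2/\lambda)^4(\kappa+16)u^2.
\]
So Lemma~\ref{lem:alarm} applies conditionally to each phase. For the analysis, we let the last phase of an epoch run to its alarm.

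Describe a phase by $\tau$ and $\lfloor A(t_0+\tau)/r\rfloor$. Given $\tau$ and $\lfloor A(t_0)/r\rfloor$, the latter has at most five possible values. Each description thus has conditional expected length $O(1)$. The phases of the epoch have total duration at most $m+b^2$, and each has conditional mean duration at least $cb^2$. Their expected number is therefore $O(1+m/b^2)$. Together with $A(m)$, their descriptions determine $Z$ on the epoch.

In an epoch that is not good, $Z$ is determined by $A(m)$ and at most $m$ arrival bits. Summing over the epochs, whose lengths total at most $2n$, gives $H(\mathbf Z^n)\le O(n/b^2)+o(n)$.

For the sum in~\eqref{eq:two}, let $p_t$ be the probability that the third term in~\eqref{eq:R} exceeds the other two. In a good epoch this event implies, by~\eqref{eq:Z}, that $A(t)-A(t-8b)<3r\le5\lambda b$. Regularity gives $\limsup_tp_t\le\kappa/(\lambda^4b^2)$. On this event $1\le R(t)-R(t-b)\le b$, because $R(t-b)\ge A(t-9b)$. For large $t$, each summand is therefore at most
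\[
h(p_t)+p_t\log b\le2\sqrt{p_t}+bp_t=O(1/b).
\]
There are at most $n/b$ summands. Hence $\cL_i=O(1/b^2)$, and $b>D/36$.
\end{IEEEproof}

Theorem~\ref{th:conv}, Lemma~\ref{lem:delay} and Theorem~\ref{th:track} together give the order of the tradeoff.

\begin{corollary}
Fix $T$ and a Bernoulli user of rate $\lambda\in(0,1)$. Consider the schedulers that keep each user's mean delay within $D$ of FCFS for all independent Bernoulli inputs of total rate below one. The best privacy in this class is
\[
\mathcal P^T=H(X_1)-\Theta\big((1+D)^{-2}\big).
\]
The same holds if the delay bound is required for every job and all arrival sequences.
\end{corollary}

\section{The Price of Full Privacy at Known Rates}
\label{sec:known}

So far the scheduler had to perform well at every load, and the attacker chose the worst one. We now fix the load. Throughout this section $T=1$, the rates satisfy $\lambda_1,\lambda_2\ge\eta>0$ and $\epsilon>0$, and the scheduler knows them. Note that $1-\lambda_i\ge\eta$.

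\begin{definition}
For $\Delta\ge0$, consider the schedulers with $\bar Q\le\bar W+\Delta$ when the users send independent Bernoulli traffic at these rates. Over this class, let $\ell^*(\Delta)$ be the infimum of $\ell_1+\ell_2$, and let $\cL^*(\Delta)$ be the infimum of $\cL_1+\cL_2$.
\end{definition}

Clearly $\ell^*\le\cL^*$. No delay guarantee is required here when a user departs from his nominal traffic.

\subsection{The Backlog of TDMA}

Define
\[
\varphi_i(x)=\E\sup_{n\ge0}\big(A_i(n)-(\lambda_i+x)n\big),\qquad
Q^*=\min_{0<x<\epsilon}\{\varphi_1(x)+\varphi_2(\epsilon-x)\},\qquad\Delta^*=Q^*-\bar W.
\]
With $\sigma_i^2=\lambda_i(1-\lambda_i)$, Kingman's argument~\cite{kingman} gives
\begin{equation}
\frac{\sigma_i^2}{2x}-\frac12\le\varphi_i(x)\le\frac{\sigma_i^2}{2x},\qquad0<x\le\epsilon.
\label{eq:king}
\end{equation}
Indeed, the supremum $M$ has the law of $(M+\xi)^+$, where $\xi$ is an independent copy of $a_i(1)-\lambda_i-x$. The variable $Y=(M+\xi)^-$ lies in $[0,1]$ and has mean $x$. Squaring gives $2x\,\E M=\sigma_i^2+x^2-\E Y^2$, and $x^2\le\E Y^2\le x$. The minimum defining $Q^*$ exists by~\eqref{eq:king} and the convexity of $\varphi_i$.

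\begin{lemma}
\label{lem:tdma}
There is a TDMA scheduler with $\cL_1=\cL_2=0$ and $\bar Q=Q^*$. Moreover, $|Q^*-2\bar W|\le1$ and $Q^*\le w/2$.
\end{lemma}
\begin{IEEEproof}
Let $x$ attain the minimum, put $\mu=\lambda_1+x$, and draw $u$ uniformly from $[0,1)$. Reserve slot $t$ for user 1 if $\lfloor\mu t+u\rfloor>\lfloor\mu(t-1)+u\rfloor$, and for user 2 otherwise. Unused slots stay idle, so nothing leaks.

The fractional part $v$ of $\mu t+u$ is uniform, and user 1 owns $-\lfloor v-\mu j\rfloor$ of the last $j$ slots. Hence
\begin{align*}
Q_1(t)&=\Big\lfloor\max_{0\le j\le t}\big(A_1(t)-A_1(t-j)-\mu j\big)+v\Big\rfloor,\\
Q_2(t)&=\Big\lceil\max_{0\le j\le t}\big(A_2(t)-A_2(t-j)-(1-\mu)j\big)-v\Big\rceil.
\end{align*}
Averaging over $v$ removes both $v$ and the rounding, so $\E Q(t)\to Q^*$.

By~\eqref{eq:king}, $0\le(\sigma_1+\sigma_2)^2w/2-Q^*\le1$. Since $\sigma_i^2=p+\lambda_i\epsilon\le1/4$, we have $4p\le(\sigma_1+\sigma_2)^2\le\min\{1,4p+2\epsilon\}$. Both estimates follow.
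\end{IEEEproof}

\subsection{A Scheduler that Adapts to the Backlog}

When the backlog is large, a coarse estimate of the two queues suffices to find a job to serve. We therefore let the accuracy $b$ grow with the backlog.

\begin{lemma}
\label{lem:adapt}
For $0\le\Delta\le w/2$, there is a deterministic scheduler with $U(t)\le\Delta$ for all arrival sequences and with $\ell_1+\ell_2\le C\epsilon/(1+\Delta)$. The constant $C$ depends only on $\eta$.
\end{lemma}
\begin{IEEEproof}
\emph{The policy.} Time is divided into phases $(t_0,t_0+\tau]$. At time $t_0$ put $N=\max\{Q(t_0),\Delta\}$. If $N<12$, the phase is \emph{short}. It has $b=\tau=1$, and serves user 1 if he has a job, and otherwise user 2 if he has one.

If $N\ge12$, let $b$ be the largest power of two with $b\le\min\{w,N/12\}$. Let $\tau$ be the alarm time, in the maximum norm, of the vector with entries $A_i(t_0+u)-A_i(t_0)-\lambda_iu$. These entries are at most $b+1$ in absolute value for $u\le\tau$. In slot $t$ of the phase, compute
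\[
G_i(t)=b\lfloor Q_i(t_0)/b\rfloor+\lambda_i(t-t_0)-\sum_{t_0<s<t}d_i(s).
\]
Serve the user with the larger $G_i(t)$, breaking ties in favor of user 1, provided that this value is at least $b+2$. Otherwise idle. We have
\begin{equation}
-b-1\le Q_i(t-1)+a_i(t)-G_i(t)\le2b+1,
\label{eq:G}
\end{equation}
so the selected user always has a job.

\emph{Backlog.} If $Q(t_0)\ge12b$, then $G_1(t)+G_2(t)\ge Q(t_0)-2b-\epsilon b^2\ge9b$, and the server does not idle in the phase. Otherwise $\Delta\ge12b$, and~\eqref{eq:G} gives $Q(t)\le6b+6\le\Delta$ in every idle slot. A short phase idles only when $Q(t)=0$. Since $U$ can increase only in idle slots, $U\le\Delta$ always.

\emph{Records.} The record of a short phase is its two arrival bits. The record of any other phase consists of $\tau$ and the final values of $\lfloor2Q_1/b\rfloor$, $\lfloor2Q_2/b\rfloor$ and $\lfloor2Q/b\rfloor$.

We claim that the earlier records determine the type of a phase, its $b$, and both values $\lfloor Q_i(t_0)/b\rfloor$. Argue by induction. After a phase with $b=1$, both queues are known exactly. During a phase with $b\ge2$, $Q$ falls by at most $2(b+1)+\epsilon b^2\le5b$. The next phase then has $N\ge7b$, so it is not short and has accuracy $b'\ge b/2$. The record determines $b'$ and $\lfloor Q_i/b'\rfloor$, which proves the claim.

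The records therefore determine all departures. By~\eqref{eq:G}, given $\tau$ and the earlier records, the three rounded values have a bounded number of possibilities. By Lemma~\ref{lem:alarm}, each record has conditional expected length $O(1)$.

\emph{Number of phases.} Put $f(x)=\epsilon^2+(1+\Delta+x)^{-2}$. In every phase, either $2b>w$ or $N<24b$. In the second case $W(t)\le W(t_0)+4(b+1)\le32b$ throughout the phase. In both cases $f(W(t))\ge(57b)^{-2}$ throughout the phase. The conditional mean of $\tau$ is at least $cb^2$, so there is an absolute constant $C_1$ with
\begin{equation}
\E[\text{bits in the record}\mid\text{past at }t_0]\le C_1\,\E\Big[\sum_{t_0<t\le t_0+\tau}f(W(t))\,\Big|\,\text{past at }t_0\Big].
\label{eq:bits}
\end{equation}
The phases begun before slot $n$ end by slot $n+w^2$. Also, $I(\mathbf a_1^n;V_2^n)\le H(\mathbf d_2^n)$ for independent users, and likewise with the users exchanged. Summing~\eqref{eq:bits} gives $\ell_i\le C_1\bar f$, where
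\[
\bar f=\sum_x\pi(x)f(x)\le\epsilon^2+\frac{2\epsilon}{\eta^2(1+\Delta)}\le\frac{4\epsilon}{\eta^2(1+\Delta)}.
\]
The last step uses $1+\Delta\le2w$.
\end{IEEEproof}

The scheduler can count the bits in its own records. This allows it to enforce the same bound against adaptive attacks.

\begin{lemma}
\label{lem:meter}
For $0\le\Delta\le w/2$, we have $\cL^*(\Delta)\le C\epsilon/(1+\Delta)$, where $C$ depends only on $\eta$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:meter}.
\end{IEEEproof}

\subsection{Upper Bounds on Privacy}

Fix any scheduler with $\bar Q\le\bar W+\Delta$, and put $\ell=\ell_1+\ell_2$. We first pass to a stationary process.

\begin{lemma}
\label{lem:stat}
There is a stationary process $(a_1,a_2,Q_1,Q_2,W)(t)$, $t\in\mathbb Z$, with the following properties.
\begin{enumerate}
\item The two arrivals of slot $t+1$ are independent Bernoulli variables of rates $\lambda_1,\lambda_2$, and are independent of the process up to time $t$.
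\item $W$ obeys the recursion in~\eqref{eq:W} and has law $\pi$. Also, $Q(t)\ge Q(t-1)+a_1(t)+a_2(t)-1$, and $U=Q-W$ satisfies $U\ge0$ and $\E U\le\Delta$.
\item For every $k\ge1$, $I\big(\mathbf a_1^k;W(0),(a_2(t),Q_2(t))_{0\le t\le k}\big)\le k\ell$, and likewise with the users exchanged.
\item For every integer $x\ge0$, $\E[U;W\le x]\le\Delta\Pr(W\le x)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stat}.
\end{IEEEproof}

We work with this process for the rest of the subsection. The first bound rests on a conflict that arises when the system is nearly empty. If one user is busier than usual and the other is quieter, neither queue can grow much. If both are busier, some queue must grow, and its owner then learns about the other user.

\begin{lemma}
\label{lem:mid}
There are $K,c>0$, depending only on $\eta$, such that $\ell\ge c\epsilon/m$ for every integer $m$ with $K(1+\Delta)\le m\le w$.
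\end{lemma}
\begin{IEEEproof}
Put $B=\exp(64^2/\eta^2)$, $c_0=(7B)^{-2}$ and $K=\max\{128/\eta,2/c_0\}$. Let $k=m^2$ and $\theta=64/m$, so that $\epsilon\le\theta\le\eta/2$. Let $\Lambda_i^\pm$ be the likelihood ratio that changes user $i$'s rate to $\lambda_i\pm\theta$ in slots $1,\dots,k$. By~\eqref{eq:chi}, the product of one ratio for each user has second moment at most $B^2$.

Condition on $W(0)=x\le m$, and denote this by a subscript. Define
\[
\chi_i=\mathbf 1\{Q_i(k)\ge16m\},\qquad\beta(x)={\Pr}_x\big(U(k)\ge8m,\ W(k)\le8m\big).
\]
Let $\iota_1(x)=I_x(\mathbf a_1^k;\mathbf a_2^k,Q_2(k))$, and define $\iota_2(x)$ symmetrically.

If both rates are raised, the net input has mean at least $64m$ and variance at most $m^2/2$. By Chebyshev's inequality, $W(k)\ge32m$ with tilted probability at least $31/32$. Hence
\[
\E_x[\Lambda_1^+\Lambda_2^+(\chi_1+\chi_2)]\ge31/32.
\]
If one rate is raised and the other is lowered, the drift is negative. Now $W(k)$ is at most $x$ plus the largest net input of an interval $(s,k]$ with $0\le s\le k$. By Kolmogorov's inequality, $W(k)\le5m$ with tilted probability at least $31/32$. Hence
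\[
\E_x[\Lambda_1^-\Lambda_2^+\chi_2]\le1/32+B\sqrt{\beta(x)}.
\]
By Lemma~\ref{lem:hell}, both $\E_x[\Lambda_1^+\Lambda_2^+\chi_2]$ and $\E_x[\Lambda_1^-\Lambda_2^+\chi_2]$ are within $2B\sqrt{\iota_1(x)}$ of $\E_x[\Lambda_2^+\chi_2]$. Combining these bounds with the symmetric ones gives
\[
29/32\le2B\sqrt{\beta(x)}+4B\sqrt{\iota_1(x)}+4B\sqrt{\iota_2(x)}.
\]
By the Cauchy--Schwarz inequality, $\beta(x)+\iota_1(x)+\iota_2(x)\ge c_0$.

Multiply by $\pi(x)$, sum over $x\le m$, and use properties 3 and 4:
\[
c_0\Pr(W\le m)\le\frac{\Delta}{8m}\Pr(W\le8m)+2m^2\ell.
\]
Since $\pi$ is decreasing, $\Pr(W\le8m)\le8\Pr(W\le m)$. Also $\Delta/m\le c_0/2$ and $\Pr(W\le m)\ge1-e^{-\epsilon m}\ge\epsilon m/2$. Thus $\ell\ge c_0\epsilon/(8m)$.
\end{IEEEproof}

The second bound shows that no scheduler with zero leakage improves on TDMA. If little leaks, the expected service of each user depends almost entirely on his own arrivals. These two expected services are independent, and their sum is limited by the capacity. This forces a fixed division of the capacity, in the following sense.

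\begin{lemma}
\label{lem:split}
Let $s_1,s_2$ be independent random variables of mean zero, let $a\ge0$, and suppose that $\E(s_1+s_2-a)^+\le\nu$. Then there are $y_1,y_2\ge0$ with $y_1+y_2=a$ and $\E(s_i-y_i)^+\le\nu+\sqrt{a\nu}$ for $i=1,2$.
\end{lemma}
\begin{IEEEproof}
For $y\in[0,a]$ put $z_1(y)=\E(s_1-y)^+$ and $z_2(y)=\E(s_2-a+y)^+$. Jensen's inequality gives $z_1(a)\le\nu$ and $z_2(0)\le\nu$. If $z_1(0)\le z_2(0)$, take $y_1=0$. If $z_2(a)\le z_1(a)$, take $y_1=a$.

Otherwise, by continuity, $z_1(y_1)=z_2(y_1)=z$ for some $y_1$. Then $z\le a\Pr(s_1>y_1)+\nu$, and independence gives $z\Pr(s_1>y_1)\le\nu$. Hence $z(z-\nu)\le a\nu$, which implies the claim.
\end{IEEEproof}

We also need to approximate $Q^*$ using a bounded number of time steps.

\begin{lemma}
\label{lem:grid}
For $0<\gamma\le1$ there are positive integers $g\le w^2$ and $J\le J_0$, with $J_0$ depending only on $\eta$ and $\gamma$, such that the functions
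\[
\psi_i(x)=\E\max_{0\le j\le J}\big(A_i(jg)-(\lambda_i+x)jg\big)
\]
satisfy $\psi_1(x)+\psi_2(\epsilon-x)\ge Q^*-\gamma w/2$ for all $x\in[0,\epsilon]$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:grid}.
\end{IEEEproof}

\begin{lemma}
\label{lem:thr}
If $0<\gamma\le1$ and $\Delta\le\Delta^*-\gamma w$, then $\ell\ge c\epsilon^2$, where $c>0$ depends only on $\eta$ and $\gamma$.
\end{lemma}
\begin{IEEEproof}
Take $g$ and $J$ from Lemma~\ref{lem:grid}, and let $M>0$ be a constant to be chosen.

\emph{Step 1: truncation.} Since $\E Q\le Q^*\le w/2$, there is $\Gamma\in[Mw,Me^Mw]$ with $\Gamma\Pr(Q>\Gamma)\le w/M$. Otherwise, integrating the tail over this interval would give $\E Q\ge w$. In particular $\Pr(Q>\Gamma)\le M^{-2}$. Put $\tilde Q_i=\min\{Q_i,\Gamma\}$ and
\[
\zeta_i=\sum_{t=1}^g(a_i(t)-\lambda_i)+\tilde Q_i(0)-\tilde Q_i(g).
\]
This is a truncated version of user $i$'s centered service in $g$ slots, and it has mean zero.

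If $Q(g)\le\Gamma$, property 2 gives $\zeta_1+\zeta_2\le\epsilon g$. Otherwise $\tilde Q_1(g)+\tilde Q_2(g)\ge\Gamma$, and $\zeta_1+\zeta_2$ exceeds the centered arrivals by at most $\Gamma$. Hence
\[
\E(\zeta_1+\zeta_2-\epsilon g)^+\le\Gamma\Pr(Q>\Gamma)+\sqrt{g\Pr(Q>\Gamma)}\le2w/M.
\]

\emph{Step 2: dividing the capacity.} Let $Y_i$ be user $i$'s arrival sequence on $(-Jg,Jg]$, and put $s_i=\E[\zeta_i\mid Y_i]$. Then $s_1$ and $s_2$ are independent. Let $\chi(Y_1,Y_2)$ be the sign of $\E[\zeta_2\mid Y_1,Y_2]-s_2$. Apply Lemma~\ref{lem:hell} with $Y=Y_1$ and $F=\chi(Y_1,Y_2)(\tilde Q_2(0)-\tilde Q_2(g))$. By property 3,
\[
\E\big|\E[\zeta_2\mid Y_1,Y_2]-s_2\big|\le2\Gamma\sqrt{2Jg\ell}.
\]
The same holds for user 1. Jensen's inequality now gives
\[
\E(s_1+s_2-\epsilon g)^+\le\nu:=2w/M+4\Gamma\sqrt{2Jg\ell}.
\]
Since $\epsilon g\le w$, Lemma~\ref{lem:split} provides $y_1,y_2\ge0$ with $y_1+y_2=\epsilon g$ and $\E(s_i-y_i)^+\le z:=\nu+\sqrt{w\nu}$.

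\emph{Step 3: comparison with TDMA.} For $1\le l\le J$, let $\zeta_i^{(l)}$ and $s_i^{(l)}$ be the shifts of $\zeta_i$ and $s_i$ by $-lg$ slots. Telescoping gives, for $0\le j\le J$,
\[
Q_i(0)\ge\sum_{-jg<t\le0}(a_i(t)-\lambda_i)-\sum_{l=1}^j\zeta_i^{(l)}.
\]
Let $Y_i^-$ be user $i$'s arrival sequence on $(-Jg,0]$. Each shifted window contains this interval, so $\E[\zeta_i^{(l)}\mid Y_i^-]=\E[s_i^{(l)}\mid Y_i^-]$. Consequently,
\[
\E[Q_i(0)\mid Y_i^-]\ge\max_{0\le j\le J}\Big\{\sum_{-jg<t\le0}(a_i(t)-\lambda_i)-jy_i\Big\}-\sum_{l=1}^J\E\big[(s_i^{(l)}-y_i)^+\,\big|\,Y_i^-\big].
\]
Thus $\E Q_i\ge\psi_i(y_i/g)-Jz$. Adding the two users and applying Lemma~\ref{lem:grid},
\[
Q^*-\gamma w\ge\E Q\ge Q^*-\gamma w/2-2J_0z.
\]
It follows that $z\ge\gamma w/(4J_0)$, and hence that $\nu\ge\nu_0w$ for some $\nu_0=\nu_0(\eta,\gamma)>0$ that does not depend on $M$. Choose $M=4/\nu_0$. Then $4Me^M\sqrt{2J_0w^2\ell}\ge\nu_0/2$, as required.
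\end{IEEEproof}

\subsection{Full Privacy Requires the Backlog of TDMA}

\begin{theorem}
\label{th:known}
Let $T=1$, and let the known Bernoulli rates satisfy $\lambda_1,\lambda_2\ge\eta>0$ and $\epsilon=1-\lambda_1-\lambda_2>0$.
\begin{enumerate}
\item Each of $\ell^*(\Delta)$ and $\cL^*(\Delta)$ is zero if and only if $\Delta\ge\Delta^*$. The threshold satisfies $|\Delta^*-\bar W|\le1$.
\item For every $\gamma\in(0,1]$ there are $c,C>0$, depending only on $\eta$ and $\gamma$, such that
\[
\frac{c\,\epsilon}{1+\Delta}\le\ell^*(\Delta)\le\cL^*(\Delta)\le\frac{C\epsilon}{1+\Delta}\qquad\text{for }0\le\Delta\le\Delta^*-\gamma/\epsilon.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The upper bound in part 2 is Lemma~\ref{lem:meter}, since $\Delta^*\le w/2$. For the lower bound, put $m=\lceil K(1+\Delta)\rceil$, with $K$ from Lemma~\ref{lem:mid}. If $m\le w$, that lemma gives the claim. Otherwise $\epsilon/(1+\Delta)\le(K+1)\epsilon^2$, and Lemma~\ref{lem:thr} gives it.

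Every $\Delta<\Delta^*$ is covered by part 2 for some $\gamma$. The rest of part 1 is Lemma~\ref{lem:tdma}.
\end{IEEEproof}

\begin{remark}
Let $\epsilon\to0$ with $\eta$ fixed. The least passive leakage of a work-conserving scheduler, randomized or not, is then $\Theta(\epsilon)$, because the scheduler of Lemma~\ref{lem:adapt} is work-conserving at $\Delta=0$. Multiplying the FCFS mean backlog by any fixed factor strictly between 1 and 2 lowers the least leakage to $\Theta(\epsilon^2)$. A mean backlog of $2\bar W+1$ removes it.
\end{remark}

\section{Work-Conserving Schedulers in Light Traffic}
\label{sec:wc}

The constants above deteriorate as a user's rate tends to zero. In that regime a simple rule protects either user without ever idling. The \emph{most-served-first} scheduler is work-conserving, and when both users have jobs it serves the one who has received more service so far. Ties are broken by any fixed rule. An attacker who probes often thereby acquires priority, and then sees no delays.

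\begin{theorem}
\label{th:wc}
Let $0<\lambda\le1/4$. Under most-served-first, if user $i\in\{1,2\}$ is Bernoulli($\lambda$), then $\cL_i\le h(4\lambda^2)$. Under every work-conserving scheduler, randomized or not, two independent Bernoulli($\lambda$) users have $\max\{\ell_1,\ell_2\}\ge\frac49\lambda^2\log(1/\lambda)$.
\end{theorem}
\begin{IEEEproof}
The argument does not use the rule for ties, so let user 2 be the attacker. Put $G(t)=\sum_{s\le t}(d_2(s)-d_1(s))$. Call a slot \emph{blocked} if the attacker has a job and is not served. His view is determined by his seed and the set of blocked slots. If $B_n$ is the expected number of blocked slots up to $n$, he therefore gains at most $nh(B_n/n)$ nats.

Call slot $t$ a \emph{probe} if the attacker has a job in it and $G(t-1)\le0$. Every blocked slot is a probe. At most $A_1(n)+1$ probes up to $n$ are not blocked, because each of them raises his service count from a value that is at most $A_1(n)$. Whether $t$ is a probe is independent of $a_1(t)$. So the expected number of blocked slots with $a_1(t)=1$ is at most $\lambda(B_n+\lambda n+1)$.

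Each blocked slot with $a_1(t)=0$ lowers $\Phi=(Q_1-G^+)^+$ by one. Serving the attacker cannot raise $\Phi$, since he is served ahead of a waiting job only when $G(t-1)\ge0$. Hence $\Phi$ rises, by one, only if $a_1(t)=1$ and
\begin{equation}
Q_1(t-1)\ge G(t-1)\ge1.
\label{eq:crit}
\end{equation}
The quantity $(2Q_1-G^+)^+$ has increment at most $2a_1(t)$ in every slot, and at most $2a_1(t)-1$ in a slot satisfying~\eqref{eq:crit}. So at most $2A_1(n)$ slots satisfy~\eqref{eq:crit}. That condition is independent of $a_1(t)$, so the expected number of rises of $\Phi$ is at most $2\lambda^2n$.

Altogether $B_n\le\lambda B_n+3\lambda^2n+\lambda$. Thus $\limsup_nB_n/n\le4\lambda^2\le1/4$, which proves the first claim.

For the second claim, the chain rule gives
\[
I(\mathbf a_1^n;V_2^n)\ge\sum_{t\le n}I\big(a_1(t);d_2(t)\,\big|\,\mathbf a_1^{t-1},\mathbf a_2^t\big).
\]
Fix past arrivals with $W(t-1)=0$. Let $\alpha$ be the conditional probability that user 1 is served if both users issue a job in slot $t$. Given $a_2(t)=1$, the event $d_2(t)=0$ has probability $\lambda\alpha$ and reveals that $a_1(t)=1$. This past therefore contributes at least $\lambda^2\alpha\log(1/\lambda)$. It contributes at least $\lambda^2(1-\alpha)\log(1/\lambda)$ in the opposite direction. Hence $\ell_1+\ell_2\ge\pi(0)\lambda^2\log(1/\lambda)$, and $\pi(0)=1-\lambda^2/(1-\lambda)^2\ge8/9$.
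\end{IEEEproof}

\begin{remark}
The leaked fraction $h(4\lambda^2)/h(\lambda)$ is $O(\lambda)$. The arXiv version of~\cite{gk} asserts, in Section IV on the basis of its Theorem 4.7, that every deterministic work-conserving scheduler leaks a fraction of at least one half as $\lambda\to0$. By Theorem~\ref{th:wc} and Remark~\ref{rem:model}, that assertion fails for schedulers that remember past service, whichever user attacks. This does not affect the analysis of the particular policies studied in~\cite{gk}.
\end{remark}

\section{Conclusion}
\label{sec:con}

For a Bernoulli user of fixed rate, an excess delay of $D$ reduces the leakage of a two-user scheduler to order $1/D^2$ and no further. Track-and-serve attains this order without knowledge of the traffic. At known Bernoulli rates, a zero leakage rate requires the backlog of TDMA, which is twice that of FCFS to within one job.

We have not determined the leading constants, and those given by our proofs are far apart. The order of the leakage within $o(1/\epsilon)$ of the threshold remains open, as does the tradeoff for many users. Finally, the metric is a rate, so our upper bounds do not imply that a fixed secret, such as a user's long-run load, stays hidden.

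\appendix

\subsection{Proof of Lemma~\ref{lem:meter}}
\label{app:meter}

Modify the scheduler of Lemma~\ref{lem:adapt} as follows. If a phase ends at time $t$ and the phase records so far contain more than $3C_1\bar ft$ bits, \emph{suspend} the policy until the next power of two after $t$. During a suspension, reserve odd slots for user 1 and even slots for user 2. At its end, write down both backlogs exactly, without counting these bits, and resume the phases.

\emph{Leakage.} Since $b\le w$, the length of one record is bounded by a constant depending on $w$. Every phase starts within the budget or directly after a suspension, and there are $O(\log n)$ suspensions up to time $n$. For arbitrary arrivals, the records of the phases begun before $n$, together with the exact backlogs, therefore take at most $3C_1\bar fn+O(\log^2n)$ bits. These data and the attacker's seed determine his view. Hence $\cL_i\le3C_1\bar f$.

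\emph{Backlog.} Let both users send their Bernoulli traffic. Let $M_j$ be the number of bits in the first $j$ records, minus $C_1$ times the sum of $f(W(t))$ over those phases. By~\eqref{eq:bits}, $M_j$ is a supermartingale, and its increments are bounded. A suspension can start at time $t$ only if
\[
\max_{j\le t}M_j>C_1\bar ft\qquad\text{or}\qquad\sum_{s\le t}f(W(s))>2\bar ft.
\]
The first event has probability exponentially small in $t$, by Azuma's inequality. So does the second. Indeed, the cycles of $W$ between visits to zero are i.i.d., their lengths have exponential tails, and $f$ is bounded. By the Chernoff bound, except with exponentially small probability, the first $\lceil\frac32\pi(0)t\rceil$ cycles cover $t$ slots and contribute at most $2\bar ft$ to the sum.

The last suspended slot $t_*$, taken as zero if there is none, thus has finite mean. Since $U$ grows by at most one per slot, $U(t)\le t_*$ for $t\le t_*$. After $t_*$ the server never idles while $U>\Delta$. As long as $U$ exceeds $\Delta$, it therefore does not grow, and it falls by one whenever the work-conserving queue idles. That happens infinitely often. So $(U(t)-\Delta)^+$ is at most $t_*$ and tends to zero almost surely. Dominated convergence gives $\bar Q\le\bar W+\Delta$. \hfill$\blacksquare$

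\subsection{Proof of Lemma~\ref{lem:stat}}
\label{app:stat}

Shift the original process by an independent time $s$, uniform on $\{1,\dots,n\}$. Since $\bar Q<\infty$, the finite-dimensional laws are tight as $n\to\infty$. Along a subsequence they converge to those of a stationary process. Properties 1 and 2 pass to the limit, with Fatou's lemma giving $\E U\le\Delta$.

For property 3, let $Y_s$ be user 1's arrival sequence on $(s,s+k]$. Its law does not depend on $s$, and it is independent of $\mathbf a_1^s$. Both $W(s)$ and user 2's variables on $[s,s+k]$ are functions of $(s,\mathbf a_1^s,V_2^{n+k})$. Before the limit, the information in question is therefore at most
\[
\frac1n\sum_{s=1}^nI(Y_s;V_2^{n+k}\mid\mathbf a_1^s)\le\frac kn\,I(\mathbf a_1^{n+k};V_2^{n+k}),
\]
by the chain rule. Lower semicontinuity of mutual information gives property 3.

For property 4, put $u_x=\E[U;W=x]$. If $W(1)>0$, then $U(1)\ge U(0)$ by property 2. With property 1, this gives, for $x\ge0$,
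\[
\E[U(1);W(1)>x]\ge\E[U(0);W(1)>x]=\E[U(0);W(0)>x]+pu_x-qu_{x+1}.
\]
By stationarity, $qu_{x+1}\ge pu_x$. Thus $\E[U\mid W=x]=u_x/\pi(x)$ is nondecreasing in $x$, and $\E[U\mid W\le x]\le\E U\le\Delta$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:grid}}
\label{app:grid}

Let $\beta=\eta^2/4$. For constants $M\ge1$ and $0<\delta\le1$, put $g=\max\{1,\lfloor\delta w^2\rfloor\}$ and $J=\lceil Mw^2/g\rceil$. Then $g\le w^2$, $J\le2M/\delta+1$, and $N=Jg$ lies in $[Mw^2,(M+1)w^2]$.

Write $S(n)=A_i(n)-\lambda_in$. Doob's inequality gives $\E\max_{u\le n}S(u)^4\le4n^2$. Let $x\in[\beta\epsilon,\epsilon]$. Using $(y-a)^+\le y^4/a^3$ on each interval $(2^lN,2^{l+1}N]$, we get
\[
\E\sup_{n>N}(S(n)-xn)^+\le\sum_{l\ge0}\frac{4(2^{l+1}N)^2}{(x2^lN)^3}=\frac{32}{x^3N}\le\frac{32w}{\beta^3M}.
\]
Restricting the maximum over $n\le N$ to multiples of $g$ loses nothing if $g=1$. Otherwise it loses at most the largest deviation of $S$ from its starting value within one of the $J$ steps. The mean of this deviation is at most $(4Jg^2)^{1/4}\le(4(M+1)\delta)^{1/4}w$.

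Choose $M$ and then $\delta$, depending only on $\eta$ and $\gamma$, so that each of the two errors is at most $\gamma w/8$. Then $\psi_i(x)\ge\varphi_i(x)-\gamma w/4$ on $[\beta\epsilon,\epsilon]$. This proves the lemma when both $x$ and $\epsilon-x$ are at least $\beta\epsilon$.

If $x<\beta\epsilon$, then~\eqref{eq:king} and $\sigma_1^2\ge\eta^2$ give
\[
\psi_1(x)\ge\psi_1(\beta\epsilon)\ge2w-\tfrac12-\tfrac w4\ge Q^*,
\]
while $\psi_2\ge0$. The case $\epsilon-x<\beta\epsilon$ is symmetric. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{gkv} X.~Gong, N.~Kiyavash, and P.~Venkitasubramaniam, ``An information theoretic study of timing side channels in two-user schedulers,'' arXiv:1306.3484, 2013.

\bibitem{kkv} S.~Kadloor, N.~Kiyavash, and P.~Venkitasubramaniam, ``Mitigating timing side channel in shared schedulers,'' \emph{IEEE/ACM Trans. Netw.}, vol.~24, 2016; arXiv:1302.6123.

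\bibitem{kk} S.~Kadloor and N.~Kiyavash, ``Delay optimal policies offer very little privacy,'' in \emph{Proc. IEEE INFOCOM}, 2013. See also ``Delay-privacy tradeoff in the design of scheduling policies,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{gk} X.~Gong and N.~Kiyavash, ``Quantifying the information leakage in timing side channels in deterministic work-conserving schedulers,'' \emph{IEEE/ACM Trans. Netw.}, vol.~24, 2016; arXiv:1403.1276.

\bibitem{flk} S.~Feghhi, D.~J. Leith, and M.~Karzand, ``Proportional fair rate allocation for private shared networks,'' arXiv:1603.01392, 2016.

\bibitem{bka} A.~Beams, S.~Kannan, and S.~Angel, ``Packet scheduling with optional client privacy,'' in \emph{Proc. ACM CCS}, 2021.

\bibitem{ghassami} A.~Ghassami and N.~Kiyavash, ``A covert queueing channel in FCFS schedulers,'' arXiv:1707.07234, 2017.

\bibitem{gh} J.~Giles and B.~Hajek, ``An information-theoretic and game-theoretic study of timing channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

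\bibitem{lkm} S.~Li, A.~Khisti, and A.~Mahajan, ``Information-theoretic privacy for smart metering systems with a rechargeable battery,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1510.07170.

\bibitem{azm} A.~Askarov, D.~Zhang, and A.~C. Myers, ``Predictive black-box mitigation of timing channels,'' in \emph{Proc. ACM CCS}, 2010.

\bibitem{ds} S.~Dereich and M.~Scheutzow, ``High resolution quantization and entropy coding for fractional Brownian motion,'' \emph{Electron. J. Probab.}, vol.~11, 2006.

\bibitem{hajek} B.~Hajek, ``Extremal splittings of point processes,'' \emph{Math. Oper. Res.}, vol.~10, 1985.

\bibitem{pr} S.~Popescu and D.~Rohrlich, ``Quantum nonlocality as an axiom,'' \emph{Found. Phys.}, vol.~24, 1994.

\bibitem{tsy} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{kingman} J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, 1962.

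\end{thebibliography}

\end{document}
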